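# Capacity-Constrained Online Convex Optimization against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with delayed feedback and capacity $C$ can wait for at most $C$ observations at a time. Existing guarantees for online convex optimization (OCO) in this model assume that losses and delays are fixed before play. We determine the minimax regret, for every $C$ and up to universal constants, when an adversary chooses both from the history of the game.

Let $\Delta\ge T$ bound the total delay over $T$ rounds, and put $m=T/\sqrt\Delta$. If tracked rounds cannot be abandoned, the minimax regret has order $\sqrt\Delta\,m^{1/(2C+1)}$ when delays are revealed as they expire, and order $\sqrt\Delta\,m^{1/(2^{C+1}-1)}$ when they are announced in advance. The unconstrained rate therefore requires capacity $\Theta(\log m)$ in the first case and $\Theta(\log\log m)$ in the second. Upper and lower bounds both come from a reduction between regret minimization and admission control for a finite buffer. The same exponents hold under bandit feedback, up to factors polynomial in the dimension and $\log T$. For strongly convex losses we determine the rate up to one logarithm.

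## 1 Introduction

In online convex optimization, a player repeatedly picks a point of a convex set and pays a convex loss. It then observes a gradient (first-order feedback) or only the loss paid (bandit convex optimization, BCO). When the observation from round $t$ arrives $d_t$ rounds late, the optimal first-order regret has order $\sqrt{T+d_{\rm tot}}$, where $d_{\rm tot}=\sum_t d_t$ (Weinberger and Ordentlich, 2002; Quanrud and Khashabi, 2015). A deterministic algorithm attains this rate, so an adversary gains nothing by reacting to the player.

Waiting for an observation often occupies a resource, such as a clinician, a reviewer or an open session. Ryabchenko, Attias and Roy (2025) modeled this by letting the player track at most $C$ pending rounds. They later showed that $C=\Omega(\log T)$ recovers the unconstrained OCO rate (Ryabchenko et al., 2026a). A player with limited capacity must sample rounds at random, and their analysis needs the losses and delays to be independent of those random choices. They left open what happens against an adaptive adversary, and how exactly the problem relates to finite-buffer queues.

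This paper answers both questions for first-order convex losses. In the finite-buffer model, where an admitted round keeps its slot until its feedback arrives, adaptivity changes the exponent of the regret. For example, with a constant delay $d$, two slots give regret $O(\sqrt{dT})$ against an oblivious adversary (Ryabchenko et al., 2026a, Section 5). We show that for $6\le d\le T$ the optimal regret against an adaptive adversary is $\Theta(d^{3/7}T^{4/7})$.

**Contributions.**

- *An admission game* (Section 3). A scheduler admits round $t$ with probability $p_t$ and pays $1/p_t$, up to a cap, while an adversary chooses the delays. We give three schedulers for this game and matching adversaries.
- *A reduction in both directions* (Section 4). A cheap scheduler yields a low-regret player. Conversely, a lower bound on the cost of all schedulers is a lower bound on the regret of all players, whether or not they use importance weighting.
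- *Minimax regret at every capacity* (Section 5). Table 1 lists the rates. Its first two rows are the main result. They show an exponential gap in required capacity between the two models of delay information studied by Ryabchenko et al. (2026a).

**Table 1.** Minimax first-order regret against adaptive adversaries, with $m=T/\sqrt\Delta$. The rates are tight up to universal constants, except for a factor $\log T$ in the fourth row. Rows three and four assume $\sigma\ge 2C+2$.

| Delay budget | Setting | Regret | Theorem |
|---|---|---|---|
| total delay $\le\Delta$ | semi- or non-clairvoyant | $\sqrt\Delta\,m^{1/(2C+1)}$ | 5.1 |
| total delay $\le\Delta$ | clairvoyant | $\sqrt\Delta\,m^{1/(2^{C+1}-1)}$ | 5.1 |
| backlog $\le\sigma$ | any framework | $\sigma(T/\sigma)^{1/(2-2^{-C})}$ | 5.1 |
| backlog $\le\sigma$ | strongly convex, semi- or non-clairvoyant | $\sigma(T/\sigma)^{2^{-C}}$ | 5.2 |
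| total delay $\le\Delta$ | player may preempt | $\sqrt\Delta$ | 5.5 |
| total delay $\le\Delta$ | adversary need not commit to delays | $\sqrt\Delta+\min\{T,\Delta/C\}$ | 5.5 |

**Related work.** The closest papers are Ryabchenko et al. (2025, 2026a). We use their model, their separation of scheduler from learner, and the delayed-weighted FTRL algorithm of the second paper. For experts without clairvoyance or preemption, the first paper bounds the cost of capacity by a term of order $(T\Delta/C)^{1/3}$. That bound is for oblivious adversaries and needs about $m$ slots to reach $\sqrt\Delta$. Later work treats capacity-constrained BCO (Xiang et al., 2026), conformal risk control (Wang and Simeone, 2026) and experts with a single slot (arXiv:2612.47656). We know of no earlier minimax characterization for adaptive adversaries.

Arm-dependent delays were studied by van der Hoeven and Cesa-Bianchi (2022). A dimension-dependent price for loss-dependent delays appears for stochastic linear bandits in Schlisselberg et al. (2026).

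Several of our tools have classical sources. Our information argument adapts the label-efficient lower bound of Cesa-Bianchi et al. (2005), and our bandit wrapper uses a pool of learners as in Joulani et al. (2013). Our geometric scheduler resembles the counter of Morris (1978). Doubly exponential occupancy tails are familiar from balanced allocations (Azar et al., 1999). The exponent $1/(2-2^{-C})$ also arises, for a different resource, in batched bandits (Perchet et al., 2016; Gao et al., 2019).

## 2 Problem Setting and Notation

The player keeps a tracking set $\mathcal S$, initially empty, of size at most $C\ge1$. The adversary knows the player's strategy and all past predictions and tracking decisions. It does not know future random choices.

> **Capacity-constrained OCO against an adaptive adversary.** For $t=1,\dots,T$:
>
> 1. The adversary chooses a loss $f_t$. In the *clairvoyant* framework it also chooses and announces $d_t\in\{0,\dots,T-t\}$.
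> 2. The player predicts $x_t\in\mathcal K$.
> 3. In the other frameworks, the adversary sees $x_t$ and then secretly chooses $d_t\in\{0,\dots,T-t\}$.
> 4. If $|\mathcal S|<C$, the player may *admit* $t$ to $\mathcal S$.
> 5. Every round $s$ with $s+d_s=t$ *expires*. If $s\in\mathcal S$, the player receives $(s,\nabla f_s(x_s))$, or $(s,f_s(x_s))$ under bandit feedback, and $s$ leaves $\mathcal S$. If $s\notin\mathcal S$, the player is told of the expiration in the *semi-clairvoyant* framework and is told nothing in the *non-clairvoyant* framework.

This is the non-preemptive protocol of Ryabchenko et al. (2026a, Appendix G). Our upper bounds remain valid if preemption is allowed. The regret is measured against the best point in hindsight:
$$R_T=\max_{u\in\mathcal K}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

**Regularity assumptions.** The domain $\mathcal K\subset\mathbb R^k$ is compact and convex, with Euclidean diameter $D$. The losses are convex and differentiable, with gradient norms at most $G$. For BCO, $\mathcal K$ has nonempty interior and $|f_t|\le M$, where $M\ge GD/2$. Strong convexity is assumed only where stated.

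### 2.1 Notation for Delays and the Tracking Set

Let $A_t$ indicate that round $t$ is admitted. The backlog at the start of round $t$ is $\mathcal B_t=\{s<t:s+d_s\ge t\}$. Its size $\sigma_t$ satisfies $\sum_t\sigma_t=d_{\rm tot}$. The tracked part of the backlog is $\mathcal S_t=\{s\in\mathcal B_t:A_s=1\}$. Let $\mathcal F_t$ contain everything determined before step 4 of round $t$, including $f_t$, $x_t$ and $d_t$. We write $g_t=\nabla f_t(x_t)$.

We consider two restrictions on the adversary.

- A *total budget* $\Delta\in[T,T^2]$ means that $\mathbb E\,d_{\rm tot}\le\Delta$.
- A *backlog budget* $\sigma\in\{1,\dots,T\}$ means that $\sigma_t\le\sigma$ always. In this case we set $\Delta=\sigma T$.

The player knows $T$ and the budget. The minimax regret is the infimum over players of the supremum of $\mathbb ER_T$ over adversaries within the budget. The adversaries in our lower bounds obey the budget on every sample path. Set
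$$\bar d=\frac\Delta T,\qquad m=\frac T{\sqrt\Delta},\qquad \Gamma_1=\sqrt\Delta\,m^{1/(2C+1)},\qquad \Gamma_2=\sqrt\Delta\,m^{1/(2^{C+1}-1)}.$$
Then $\sqrt\Delta\le\Gamma_2\le\Gamma_1\le T$. Asymptotic notation hides universal constants only.

## 3 Admission Control against an Adversary

Removing losses and predictions from the protocol leaves a queueing problem. One job arrives per round, there are $C$ servers and no waiting room, and an adversary sets the service times.

A *scheduler* admits round $t$ with a probability $p_t$ determined by its current state, with $p_t=0$ when $|\mathcal S_t|=C$. It updates its state using its decisions, fresh randomness, and the delay information allowed by the framework. The adversary sees the state. For a cap $\Gamma>0$, the scheduler's *cost* is
$$Z_\Gamma=\sum_{t=1}^T\min\{\Gamma,1/p_t\},\qquad\text{where }1/0=\infty.$$
The term $1/p_t$ is the second moment of an importance weight, and the cap is the price of ignoring a round. Section 4 shows that cost of order $\Gamma^2$ corresponds to regret of order $\Gamma$.

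### 3.1 Schedulers

Let $\hat\sigma_t=\sum_{s\in\mathcal S_t}1/p_s$. The following form of Little's law (Little, 1961) survives adaptivity because $d_s$ is chosen before $A_s$.

**Lemma 3.1.** *For every scheduler, adversary and round, $\mathbb E\hat\sigma_t\le\mathbb E\sigma_t$.*

In the clairvoyant framework the scheduler also knows the residual delays. Put $r_t^0=d_t+1$. For $j\ge1$, let $r_t^j$ be the $j$-th largest of the numbers $s+d_s+1-t$ over $s\in\mathcal S_t$, and let $r_t^j=0$ if $|\mathcal S_t|<j$. Given $\lambda\ge1$, we define three schedulers by their behavior when $|\mathcal S_t|<C$:
$$\begin{aligned}
\text{geometric:}\quad &1/p_t=\lambda(\bar d+\hat\sigma_t),\\
\text{residual:}\quad &1/p_t=\textstyle\sum_{j=0}^{C-1}\lambda^{2^j}r_t^j,\\
\text{squaring:}\quad &1/p_t=2\sigma\lambda^{2^{|\mathcal S_t|}}.
\end{aligned}$$
Only the residual scheduler needs clairvoyance. The other two are non-clairvoyant.

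**Theorem 3.2.**

(a) *Under a total budget, the geometric scheduler with $\lambda=\Gamma_1^2/\Delta$ has $\mathbb EZ_{\Gamma_1}\le2\Gamma_1^2$.*

(b) *Under a total budget, the residual scheduler with $\lambda=\Gamma_2^2/\Delta$ has $\mathbb EZ_{\Gamma_2}\le5\Gamma_2^2$.*

(c) *Under a backlog budget, the squaring scheduler satisfies, for every $\lambda\ge1$ and every $t$,*
$$\mathbb P(|\mathcal S_t|=C)\le\lambda^{1-2^C},\qquad \mathbb E\big[1/p_t\,;\,|\mathcal S_t|<C\big]\le4\sigma\lambda.$$
*With $\lambda=\Gamma_2^2/\Delta$ it has $\mathbb EZ_{\Gamma_2}\le5\Gamma_2^2$.*

Each scheduler slows down as the buffer fills. High occupancy is then rare, which pays for the very small admission probabilities used there.

### 3.2 Adversaries

Call $\Gamma$ *forceable* if, for every scheduler, some deterministic adversary obeying the budget on every path achieves
$$\mathbb E\min\{Z_\Gamma,\Gamma^2\}\ge\Gamma^2/3.$$

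**Theorem 3.3.**

(a) *In the semi-clairvoyant framework with a total budget, if $\Gamma_1\ge15\sqrt\Delta$, then $\Gamma_1/20$ is forceable.*

(b) *In every framework with a backlog budget $\sigma\ge2C+2$, if $\Gamma_2\ge7\sqrt\Delta$, then some $\Gamma\ge\Gamma_2/128$ is forceable. The constant delays $d_t=\min\{\sigma,T-t\}$ suffice.*

In part (a), the adversary presents groups of rounds. A group is either a short-lived *decoy* or a long-lived *trap*, and the two look the same until the group has passed. A scheduler that rarely admits pays heavily on decoys. One that admits often loses a slot to a trap, and the adversary then repeats the construction with larger groups.

## 4 Reduction between Regret and Admission Control

### 4.1 First-Order Feedback

Given a scheduler and a cap $\Gamma$, set $I_t=\mathbb I\{p_t\ge1/\Gamma\}$. Let $w_t=A_t/p_t$ if $I_t=1$, and $w_t=0$ otherwise. Fix $x_1\in\mathcal K$ and predict the Euclidean projection
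$$x_t=\Pi_{\mathcal K}\Big(x_1-\frac D{G\Gamma}\sum_{s:\,s+d_s<t}w_sg_s\Big).\tag{1}$$
This is DW-FTRL of Ryabchenko et al. (2026a) with a constant learning rate.

**Theorem 4.1.** *If $\mathbb EZ_\Gamma\le5\Gamma^2$ and $\mathbb E\,d_{\rm tot}\le\Gamma^2$, then (1) has $\mathbb ER_T\le14\,GD\,\Gamma$.*

**Theorem 4.2.** *If $\Gamma$ is forceable, then every player has $\mathbb ER_T\ge GD\,\Gamma/108$ against some adversary within the budget. The adversary uses linear losses and chooses $d_t$ without seeing $x_t$.*

### 4.2 Bandit Feedback

Suppose that for each horizon $n\le T$ we have a BCO algorithm without delays whose expected regret against adaptive adversaries is at most $B\sqrt n$. We describe such an algorithm by the conditional law of its next prediction given its own past predictions and observations. A *copy* runs these algorithms successively with horizons $1,2,4,\dots$.

> **Bandit wrapper.** Keep $C$ copies for each power of two $\omega\in[1,2\Gamma)$. In round $t$, compute $p_t$ before predicting, and let the scheduler decide admission.
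>
> - If $p_t<1/\Gamma$, predict arbitrarily and ignore any feedback from this round.
> - Otherwise let $\omega_t$ be the least power of two that is at least $1/p_t$. Choose a copy for $\omega_t$ that is not waiting, and draw $x_t$ afresh from its current law.
> - In the second case, if $t$ is admitted, *mark* it with probability $1/(p_t\omega_t)$. If $t$ is marked, the copy waits for $f_t(x_t)$ and then advances one step. If $t$ is not marked, the copy forgets the draw.

Marked rounds are tracked. Hence fewer than $C$ copies are waiting whenever $p_t>0$, and the wrapper is well defined.

**Theorem 4.3.** *If $\Gamma\ge1$ and $\mathbb EZ_\Gamma\le5\Gamma^2$, the wrapper has*
$$\mathbb ER_T=O\Big(B\,\Gamma\sqrt{C\log(2\Gamma)}+GD\,k\,\Gamma\log(3T)\Big).$$

An admitted round is always observed, so the observation probability does not depend on how the adversary reacts to $x_t$. This is why the wrapper tolerates delays that depend on the action or on the loss incurred.

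## 5 Regret Bounds against Adaptive Adversaries

**Theorem 5.1 (Convex losses).** *For every $C\ge1$, the minimax regret with first-order feedback is:*

(a) *$\Theta(GD\,\Gamma_1)$ under a total budget, in the semi-clairvoyant and non-clairvoyant frameworks;*

(b) *$\Theta(GD\,\Gamma_2)$ under a total budget, in the clairvoyant framework;*

(c) *$\Theta\big(GD\,\sigma(T/\sigma)^{1/(2-2^{-C})}\big)$ under a backlog budget $\sigma\ge2C+2$, in every framework.*

*The upper bound in (c) holds for all $\sigma$, and its lower bound holds for constant delays.*

Fix a sufficiently large constant $K$ and let $m\to\infty$. The least capacity giving regret at most $K\,GD\sqrt\Delta$ is then $\Theta(\log m)$ in case (a), and $\log_2\log m+O(1)$ in case (b). For $\Delta=T$, capacities $1,2,3$ give the exponents $\frac23,\frac35,\frac47$ in case (a) and $\frac23,\frac47,\frac8{15}$ in case (b).

**Theorem 5.2 (Strongly convex losses).** *Suppose the losses are $\mu$-strongly convex and the backlog budget is $\sigma$. A non-clairvoyant first-order player achieves*
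$$\mathbb ER_T=O\Big(\frac{G^2}\mu\,\sigma\,(T/\sigma)^{2^{-C}}\log(2T)\Big).$$
*For $\mathcal K=[-1,1]$, $\mu=1$, $G=2$ and $\sigma\ge2C+2$, every semi-clairvoyant player has worst-case expected regret $\Omega\big(\sigma(T/\sigma)^{2^{-C}}\big)$.*

Thus $O(\log\log T)$ slots give regret $O(G^2\mu^{-1}\sigma\log T)$. Ryabchenko et al. (2026a) obtain this rate with $\Omega(\log T)$ slots against an oblivious adversary.

**Theorem 5.3 (Bandit feedback).** *In each case of Theorem 5.1, let $GD\,\Gamma$ denote the stated rate. With bandit feedback the minimax regret is $\Omega(GD\,\Gamma)$ and $O\big((B+GDk)\,\Gamma\log(2T)\big)$.*

For losses in $[0,1]$, the kernel method of Bubeck, Eldan and Lee (2021) has regret $\mathrm{poly}(k,\log n)\sqrt n$ with probability at least $1-1/n$. It supplies $B=M\,\mathrm{poly}(k,\log T)$. In fixed dimension, bandit and first-order feedback therefore have the same exponents at every capacity.

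Against oblivious adversaries, the delay term in BCO can be made independent of the dimension: Ryabchenko et al. (2026b) obtain regret $\tilde O(\sqrt{d_{\rm tot}}+T^{3/4}\sqrt k)$. This fails in our setting, whatever the capacity.

**Theorem 5.4.** *Let $\mathcal K$ be the unit ball, $G=1$ and $M=3$. With bandit feedback, a total budget and any capacity, every semi-clairvoyant player has worst-case expected regret*
$$\Omega\Big(\min\Big\{T,\ \big(k/\log(16T)\big)^{1/4}\sqrt\Delta\Big\}\Big).$$

Finally, the rates in Theorem 5.1 arise because both sides commit: the player to its admissions and the adversary to its delays. For completeness, we record what happens when either commitment is dropped.

**Theorem 5.5 (Other rules).** *Consider first-order feedback and a total budget.*

(a) *If the player may also remove tracked rounds in step 4, the minimax regret is $\Theta(GD\sqrt\Delta)$ for every $C\ge1$.*

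(b) *If the adversary decides in step 5 which pending rounds expire, without fixing delays in advance, the minimax regret is $\Theta\big(GD(\sqrt\Delta+\min\{T,\Delta/C\})\big)$, with or without preemption.*

Part (a) uses reservoir sampling (Vitter, 1985), whose robustness to adaptive streams was studied by Ben-Eliezer and Yogev (2020). It is included as a point of comparison, and we do not claim its oblivious special case as new.

## 6 Discussion and Future Work

Against an adaptive adversary, the price of capacity in first-order OCO is governed by an admission game with cost $\sum_t\min\{\Gamma,1/p_t\}$. Solving that game gives the regret for every capacity.

Several questions remain. Under bandit feedback we have determined the exponents but not the dependence on the dimension. Theorem 5.2 leaves a factor $\log T$. Our players are tuned with $T$ and the budget. Finally, our lower bounds use an adversary that sees past tracking decisions, and one that sees only predictions may be weaker.

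## References

- Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.
- O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.
- S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- D. van der Hoeven, N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- J. Little. A proof for the queuing formula $L=\lambda W$. *Operations Research*, 1961.
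- R. Morris. Counting large numbers of events in small registers. *Comm. ACM*, 1978.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- *One slot for delayed expert feedback: Calibrating requests with duration signals.* arXiv:2612.47656.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- K. Quanrud, D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
- A. Ryabchenko, I. Attias, D. M. Roy. Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs. arXiv:2503.19856, 2025.
- A. Ryabchenko, I. Attias, D. M. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026a.
- A. Ryabchenko, I. Attias, D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026b.
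- O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- J. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.*, 1985.
- B. Wang, O. Simeone. Capacity-constrained delayed feedback for online conformal risk control. arXiv:2611.17059, 2026.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
- A. Xiang, Y. Yang, Y. Shen. Beyond peak backlog: Conditional energy and temporal geometry in capacity-constrained delayed bandit optimization. arXiv:2608.16216, 2026.

## A Technical Preliminaries

**Lemma A.1** (Ryabchenko et al., 2026a, Theorem 3.1 and its proof, for linear losses). *Let $\eta_t>0$ be non-increasing, with $\eta_0=\eta_1$. Put $\alpha_1=1/\eta_1$ and $\alpha_t=1/\eta_t-1/\eta_{t-1}$ for $t\ge2$. For any delays, weights $w_t\ge0$ and vectors $\|g_t\|\le G$, the iterates*
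$$x_{t+1}=\arg\min_{x\in\mathcal K}\Big\langle x,\sum_{s:\,s+d_s\le t}w_sg_s\Big\rangle+\sum_{s\le t}\frac{\alpha_s}2\|x-x_s\|^2$$
*satisfy, for all $u\in\mathcal K$,*
$$\sum_tw_t\langle g_t,x_t-u\rangle\le\sum_t\frac{\alpha_t}2\|x_t-u\|^2+G^2\sum_t\eta_{t-1}\Big(w_t^2+w_t\sum_{s\in\mathcal B_t}w_s\Big).$$

This inequality is deterministic, so it holds on every path of an adaptive game.

For the lower bounds, choose $a,b\in\mathcal K$ with $\|a-b\|=D$, and put $y(x)=\langle b-a,2x-a-b\rangle/D^2$. Then $y(\mathcal K)=[-1,1]$. The *sign loss* for $\zeta\in\{\pm1\}$ is $x\mapsto-\frac{GD}2\zeta y(x)$. Its gradient has norm $G$ and reveals $\zeta$. Lower bounds that use sign losses therefore apply to bandit feedback as well.

**Fact A.2** (Weinberger and Ordentlich, 2002). *For either budget, any capacity and any framework, the minimax regret is $\Omega(GD\sqrt\Delta)$, even with preemption.*

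*Proof.* Let $d=\lfloor\bar d\rfloor$ and $d_t=\min\{d,T-t\}$. Use an independent fair sign on each of $\lfloor T/d\rfloor$ blocks of $d$ rounds, and zero losses afterwards. No sign is observed before its block ends, so the player's expected loss is zero. By Khintchine's inequality, the best point has expected loss $-\Omega(GD\sqrt{dT})$. ∎

## B Admission Control against an Adversary: Proofs

**Proof of Lemma 3.1.** The event $\{s\in\mathcal B_t\}$ belongs to $\mathcal F_s$. With the convention $0/0=0$, we have $\mathbb E[A_s/p_s\mid\mathcal F_s]\le1$. Sum over $s<t$. ∎

### B.1 Proof of Theorem 3.2

**(a)** Here $m=\lambda^{C+1/2}$, so $\Gamma_1=\sqrt\lambda\,\bar d\,m=\bar d\lambda^{C+1}$.

Suppose $\mathcal S_t=\{s_1<\dots<s_C\}$. Then $s_i\in\mathcal S_{s_{i+1}}$, so $1/p_{s_{i+1}}\ge\lambda/p_{s_i}$. Also $1/p_{s_1}\ge\lambda\bar d$. Hence $\hat\sigma_t\ge\lambda^C\bar d$, which gives $\Gamma_1\le\lambda\hat\sigma_t$.

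Thus round $t$ costs at most $\lambda(\bar d+\hat\sigma_t)$, whether or not the buffer is full. Lemma 3.1 gives $\mathbb EZ_{\Gamma_1}\le2\lambda\Delta=2\Gamma_1^2$.

**(b)** Here $m=\lambda^{2^C-1/2}$, so
$$T\lambda^{1-2^C}=\sqrt{\lambda\Delta}=\Gamma_2.\tag{2}$$
For $0\le j\le C$ define
$$U_j=\mathbb E\sum_tr_t^j,\qquad N_j=\mathbb E\,\big|\{t:r_t^j\ge1\}\big|.$$
Then $U_0\le2\Delta$ and $N_0=T$, and $N_C$ is the expected number of rounds with a full buffer.

Let $j<C$ and suppose $r_t^{j+1}\ge1$. Among the $j+1$ members of $\mathcal S_t$ with the largest residual delays, let $s$ be the one admitted last. We claim that
$$r_t^{j+1}\le r_s^j-(t-s).$$
For $j=0$ this is an equality. For $j\ge1$, the other $j$ members belonged to $\mathcal S_s$, and their residual delays were then larger by $t-s$. This proves the claim.

Charge $t$ to $s$. By the claim, an admitted round $s$ is charged by at most $r_s^j$ rounds $t$, and their values $r_t^{j+1}$ sum to at most $(r_s^j)^2/2$. The variable $r_s^j$ is $\mathcal F_s$-measurable, and $p_sr_s^j\le\lambda^{-2^j}\mathbb I\{r_s^j\ge1\}$. Therefore
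$$U_{j+1}\le\tfrac12\mathbb E\sum_sp_s(r_s^j)^2\le\tfrac12\lambda^{-2^j}U_j,\qquad N_{j+1}\le\mathbb E\sum_sp_sr_s^j\le\lambda^{-2^j}N_j.$$
It follows that $U_j\le2^{1-j}\lambda^{1-2^j}\Delta$. By (2), it also follows that $N_C\le\Gamma_2$. Hence
$$\mathbb EZ_{\Gamma_2}\le\sum_{j<C}\lambda^{2^j}U_j+\Gamma_2N_C\le4\lambda\Delta+\Gamma_2^2=5\Gamma_2^2.$$

**(c)** Fix $t$ and $j<C$. For $s<t$, let $E_s$ be the event that $s\in\mathcal B_t$ and $|\mathcal S_s\cap\mathcal B_t|\ge j$. This event belongs to $\mathcal F_s$. On it, $|\mathcal S_t|\ge j$ and $p_s\le1/(2\sigma\lambda^{2^j})$.

If $|\mathcal S_t|\ge j+1$, then $s=\max\mathcal S_t$ satisfies $E_s$ and $A_s=1$. At most $\sigma$ of the events $E_s$ occur. Therefore
$$\mathbb P(|\mathcal S_t|\ge j+1)\le\sum_{s<t}\frac{\mathbb P(E_s)}{2\sigma\lambda^{2^j}}\le\frac{\mathbb P(|\mathcal S_t|\ge j)}{2\lambda^{2^j}}.$$
By induction, $\mathbb P(|\mathcal S_t|\ge j)\le2^{-j}\lambda^{1-2^j}$. Taking $j=C$ gives the first bound. Multiplying by $2\sigma\lambda^{2^j}$ and summing over $j<C$ gives the second. For $\lambda=\Gamma_2^2/\Delta$, summing over $t$ and using (2) yields $\mathbb EZ_{\Gamma_2}\le4\lambda\sigma T+\Gamma_2^2=5\Gamma_2^2$. ∎

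### B.2 Two Lemmas

**Lemma B.1.** *Condition on the history before a run of $\ell$ consecutive rounds. Let $Y$ be the cost of the run, and let $q$ be the probability that some round of it is admitted. If $2\ell\le v\le\Gamma$, then $\mathbb EY+qv^2\ge\ell v$.*

*Proof.* For every $p\in[0,1]$,
$$\min\{\Gamma,1/p\}+pv^2/2\ge v.$$
If $p\le1/v$, the first term suffices. Otherwise the minimum equals $1/p$, and the bound follows from AM–GM.

Sum this inequality over the run, stopping after the first admission if there is one. The stopped sum of the $p_t$ has mean $q$. With probability at least $1-q$ the sum has all $\ell$ terms. Thus $\mathbb EY+qv^2/2\ge(1-q)\ell v$. Now add $qv^2/2\ge q\ell v$. ∎

**Lemma B.2.** *Consider $n$ successive blocks of rounds. Block $i$ has cost $Y_i\in[0,\Gamma^2]$ and a penalty $P_i\in[0,\Gamma^2]$, and $\mathbb E[Y_i-P_i\mid\text{past}]\ge\Gamma^2/n$. Stop after the first block at which the accumulated cost or the accumulated penalty reaches $\Gamma^2$, or after block $n$. Then the totals $Y$ and $P$ satisfy $P\le2\Gamma^2$ and $\mathbb E\min\{Y,\Gamma^2\}\ge\Gamma^2/3$.*

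*Proof.* Both totals are at most $2\Gamma^2$. Let $\tau$ be the number of blocks played. If $Y<\Gamma^2$, then $P\ge\Gamma^2$ or $\tau=n$. Optional stopping therefore gives
$$\mathbb EY\ge\mathbb E[P+\Gamma^2\tau/n]\ge\Gamma^2\,\mathbb P(Y<\Gamma^2).$$
Put $z=\mathbb E\min\{Y/\Gamma^2,1\}$. Then $\mathbb EY\le2z\Gamma^2$ and $\mathbb P(Y<\Gamma^2)\ge1-z$. Hence $2z\ge1-z$. ∎

### B.3 Proof of Theorem 3.3(a)

*Parameters.* Let $\Gamma=\Gamma_1/20$ and
$$\lambda=2\Gamma^2/\Delta=m^{2/(2C+1)}/200.$$
The hypothesis gives $\lambda\ge1$. For $0\le j\le C$ put
$$\ell_j=\lceil4\bar d\rceil\,\lceil40\lambda\rceil^j,\qquad L_j=2^{C-j}\ell_C,\qquad W_j=\lambda\ell_jL_j/2.$$
Then $\ell_j$ divides $L_j$, and $W_{j+1}\ge20\lambda W_j$. Since $\lambda^{C+1/2}=m/200^{C+1/2}$, we also have
$$2\lambda L_0\le10\,\bar d\,82^C\lambda^{C+1}\le\bar d\,m\sqrt{\lambda/2}=\Gamma.\tag{3}$$
In particular $2L_0\le\Gamma/\lambda\le T$. Use $n=\lfloor T/(2L_0)\rfloor\ge T/(4L_0)$ blocks of $2L_0$ rounds each. The *penalty* of a set of rounds is $\lambda$ times the sum of their delays. Its *profit* is its cost minus its penalty.

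*One block.* A block starts in stage $0$. A stage $j<C$ that starts at round $t_j$ consists of at most $L_j/\ell_j$ groups, each of $\ell_j$ consecutive rounds. There are two kinds of group.

- All rounds of a *decoy* expire at the end of the group's last round.
- All rounds of a *trap* expire at the end of round $t_j+2L_j-1$.

In both cases no round of the group expires before the group's last admission decision. Hence the conditional probability $q$ that the scheduler admits some round of the next group is the same for both kinds. The adversary computes $q$. It plays a trap if $q\ge1/(4\lambda)$, and a decoy otherwise.

If a round of a trap is admitted, stage $j+1$ starts right after that group. If none is admitted, or if the stage runs out of groups, the rest of the block has delay zero. Stage $C$ consists of $L_C$ rounds of delay zero, and the rest of the block also has delay zero.

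Since $\sum_{i\ge j}L_i<2L_j$, an admitted trap round stays tracked through all later stages. Since $\sum_{i<j}L_i+2L_j=2L_0$, every round expires within its block.

*Claim: from the start of stage $j$, the expected profit of the rest of the block is at least $W_j$.*

In stage $C$ the buffer is full. The profit is at least $\Gamma L_C$, which is at least $W_C$ by (3).

Let $j<C$ and assume the claim for $j+1$. For a decoy, apply Lemma B.1 with $v=2\lambda\ell_j$, which is at most $\Gamma$ by (3). The expected cost of the decoy is at least
$$2\lambda\ell_j^2-\frac{4\lambda^2\ell_j^2}{4\lambda}=\lambda\ell_j^2.$$
Its penalty is at most $\lambda\ell_j^2/2$, so its expected profit is at least $\lambda\ell_j^2/2$.

A trap has penalty at most $2\lambda\ell_jL_j=4W_j$. The rounds after it have expected profit at least $qW_{j+1}\ge5W_j$.

Let $\pi$ be the probability that the stage contains a trap. If it does not, it contains $L_j/\ell_j$ decoys. The kind of each group is determined before the group starts. So the expected profit is at least
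$$\frac{\lambda\ell_j^2}2\,\mathbb E[\text{number of decoys}]+\pi W_j\ge(1-\pi)W_j+\pi W_j=W_j.$$
This proves the claim.

*All blocks.* By (3), a block has cost at most $2L_0\Gamma\le\Gamma^2$ and penalty at most $4\lambda L_0^2\le\Gamma^2$. Moreover,
$$nW_0\ge T\lambda\ell_0/8\ge\lambda\Delta/2=\Gamma^2.$$
Apply Lemma B.2, and use delay zero after stopping. Then $d_{\rm tot}\le2\Gamma^2/\lambda=\Delta$ on every path, and $\Gamma$ is forceable. ∎

### B.4 Proof of Theorem 3.3(b)

Put
$$\nu=\Big(\frac T{128\sigma}\Big)^{1/(2^{C+2}-2)},\qquad\Gamma=\sigma\nu^{2^{C+1}}.$$
Since $\Gamma_2=\sigma(T/\sigma)^{2^C/(2^{C+1}-1)}$, we have $\Gamma\ge\Gamma_2/128$. The hypothesis gives $\nu\ge7/128^{1/6}>3$.

Use $n=\lfloor T/\sigma\rfloor\ge T/(2\sigma)$ blocks of $\sigma$ rounds. With the constant delays, an admitted round stays tracked until its block ends. Begin each block with consecutive runs of lengths
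$$\ell_j=\lceil\sigma2^{-j-2}\rceil,\qquad0\le j\le C.\tag{4}$$
The runs fit because $\sum_j\ell_j\le\sigma/2+C+1\le\sigma$. Also $\ell_{j+1}\ge\ell_j/2$. The numbers $v_j=\frac12\ell_j\nu^{2^j}$ therefore satisfy
$$v_C^2\le\ell_C\Gamma,\qquad\text{and for }j<C,\qquad 2\ell_j\le v_{j+1}\le\Gamma,\quad v_j^2\le\ell_jv_{j+1}.$$

We claim that if each of runs $0,\dots,j-1$ contained an admission, then the rest of the block has expected cost at least $v_j^2$. For $j=C$ the buffer is full, and run $C$ costs $\ell_C\Gamma$. For $j<C$, let $Y$ be the cost of run $j$ and let $q$ be the probability of an admission in it. By induction and Lemma B.1, the expected remaining cost is at least
$$\mathbb EY+qv_{j+1}^2\ge\ell_jv_{j+1}\ge v_j^2.$$

So each block has conditional expected cost at least $v_0^2\ge\sigma^2\nu^2/64$, and
$$nv_0^2\ge T\sigma\nu^2/128=\Gamma^2.$$
Each block costs at most $\sigma\Gamma\le\Gamma^2$. Apply Lemma B.2 with zero penalties. Here the stopping is used only in the analysis. ∎

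## C Reduction between Regret and Admission Control: Proofs

### C.1 Proof of Theorem 4.1

By convexity, the regret against $u$ is at most
$$\sum_t(1-I_t)\langle g_t,x_t-u\rangle+\sum_tw_t\langle g_t,x_t-u\rangle+\sum_t(I_t-w_t)\langle g_t,x_t-x_1\rangle+\Big\langle\sum_t(I_t-w_t)g_t,\,x_1-u\Big\rangle.$$
We have $\mathbb E[w_t\mid\mathcal F_t]=I_t$ and $\mathbb E\sum_tw_t^2\le\mathbb EZ_\Gamma\le5\Gamma^2$. We bound the expected maximum over $u$ of each of the four terms.

1. Each round with $I_t=0$ contributes $\Gamma$ to $Z_\Gamma$. So the first term gives at most $5GD\Gamma$.
2. By Lemma 3.1, $\mathbb E\sum_tw_t\sum_{s\in\mathcal B_t}w_s\le\mathbb E\sum_t\hat\sigma_t\le\Gamma^2$. Lemma A.1 with $\eta_t=D/(G\Gamma)$ then bounds the second term by $(\frac12+6)GD\Gamma$.
3. The third term does not depend on $u$ and has mean zero.
4. The vectors $(I_t-w_t)g_t$ are martingale differences whose second moments sum to at most $5G^2\Gamma^2$. So the fourth term gives at most $\sqrt5\,GD\Gamma$.

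The total is less than $14\,GD\Gamma$. ∎

### C.2 Proof of Theorem 4.2

Describe the player by the conditional law of $(x_t,A_t)$ given its *view*, meaning its own past moves and everything it has been told. This loses no generality, since the adversary sees the player's private randomness only through its moves. Let $p_t$ be the conditional probability that $A_t=1$ given the view.

Use sign losses with signs $\zeta_t$. If these are independent fair signs, the player is a scheduler whose state is its view. Take the delay adversary that forceability provides for this scheduler. Let $\mathbb P_0$ be the resulting law of the transcript $(x_t,A_t,d_t,A_t\zeta_t)_{t\le T}$. Both $d_t$ and $p_t$ are functions of the transcript before round $t$.

Let $\kappa=1/9$, and define $\varepsilon_t\ge0$ by
$$\sum_{s\le t}\varepsilon_s=\frac\kappa\Gamma\min\Big\{\Gamma^2,\ \sum_{s\le t}\min\{\Gamma,1/p_s\}\Big\}.$$
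Then
$$\varepsilon_t\le\kappa,\qquad p_t\varepsilon_t\le\kappa/\Gamma,\qquad\sum_t\varepsilon_t\le\kappa\Gamma,\qquad\mathbb E_0\sum_t\varepsilon_t\ge\kappa\Gamma/3.$$

For $\theta\in\{\pm1\}$, keep the same delay rule but draw $\zeta_t$ with conditional mean $\theta\varepsilon_t$. Call the law of the transcript $\mathbb P_\theta$. The budget still holds on every path. Only admitted signs enter the transcript, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\mathbb E_0\sum_t\frac{A_t}2\log\frac1{1-\varepsilon_t^2}\le\mathbb E_0\sum_tp_t\varepsilon_t^2\le\kappa^2.$$

The expected regret against a point with $y=\theta$ is $\frac{GD}2\mathbb E_\theta X_\theta$, where
$$X_\theta=\sum_t\varepsilon_t\big(1-\theta y(x_t)\big)\in[0,2\kappa\Gamma].$$
Pinsker's inequality gives $\mathbb E_\theta X_\theta\ge\mathbb E_0X_\theta-\sqrt2\kappa^2\Gamma$. Averaging over $\theta$ cancels the terms containing $y(x_t)$. So for one value of $\theta$,
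$$\mathbb E_\theta X_\theta\ge\kappa\Gamma/3-\sqrt2\kappa^2\Gamma\ge\Gamma/54.\qquad∎$$

### C.3 Proof of Theorem 4.3

Let $I_t=\mathbb I\{p_t\ge1/\Gamma\}$. Let $w_t=\omega_t$ on marked rounds and $w_t=0$ otherwise. Then $\mathbb E[w_t\mid\mathcal F_t]=I_t$. The variable $V=\sum_{t:I_t=1}\omega_t$ satisfies $\mathbb E\sum_tw_t^2=\mathbb EV\le10\Gamma^2$.

Let $\mathcal N$ be a $(D/T)$-net of $\mathcal K$ with at most $(3T)^k$ points. Restricting the comparator to $\mathcal N$ changes the regret by at most $GD$. Write $e_t(u)=f_t(x_t)-f_t(u)$, and split
$$\sum_te_t(u)=\sum_t(1-I_t)e_t(u)+\sum_tw_te_t(u)+\sum_t(I_t-w_t)e_t(u).$$
As before, the first sum contributes at most $5GD\Gamma$.

*The second sum.* Fix a copy. The marking probability is fixed before $x_t$ is drawn. We may therefore generate the admission decision and the mark before $x_t$, keeping them hidden from the real adversary until step 4.

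Consider an adversary for the copy that simulates the entire game. It draws all predictions itself, except on rounds marked for this copy. On such a round it submits $f_t$ and then receives $x_t$. When the game ends, it submits zero losses. This is a valid adaptive adversary without delays.

Let $N$ be the number of rounds marked for the copy. The algorithm with horizon $2^i$ is started exactly when $N\ge2^i$, and this is known before its first prediction. Hence the expected regret of the copy is at most
$$\sum_{i\ge0}B2^{i/2}\,\mathbb P(N\ge2^i)\le4B\,\mathbb E\sqrt N.$$
There are at most $C(2+\log_2\Gamma)$ copies. Multiply each bound by the copy's weight $\omega$, sum, and apply Cauchy–Schwarz:
$$\mathbb E\max_u\sum_tw_te_t(u)\le4B\sqrt{C(2+\log_2\Gamma)\cdot10\Gamma^2}.$$

*The third sum.* For fixed $u$, the variables $X_t(u)=(I_t-w_t)e_t(u)/(GD)$ are martingale differences. They are bounded in absolute value by $2\Gamma$, and their conditional variances sum to at most $V$. Put $\eta=1/(2\Gamma)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
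$$\mathbb E\exp\Big(\eta\sum_tX_t(u)-\eta^2V\Big)\le1.$$
Summing over $\mathcal N$ and applying Jensen's inequality gives
$$\mathbb E\max_{u\in\mathcal N}\sum_tX_t(u)\le2\Gamma k\log(3T)+5\Gamma.$$
Adding the three bounds proves the theorem. ∎

## D Regret Bounds against Adaptive Adversaries: Proofs

### D.1 Proofs of Theorems 5.1 and 5.3

The upper bounds in Theorem 5.1 follow from Theorems 3.2 and 4.1. In case (c), note that $\Gamma_2=\sigma(T/\sigma)^{1/(2-2^{-C})}$.

The lower bounds in (a) and (c) follow from Theorems 3.3 and 4.2 when $\Gamma_1\ge15\sqrt\Delta$ and $\Gamma_2\ge7\sqrt\Delta$, respectively. Otherwise they follow from Fact A.2. A lower bound for semi-clairvoyant players also covers non-clairvoyant ones.

For the lower bound in (b), let $\sigma=\max\{\lceil\bar d\rceil,2C+2\}$ and $T'=\lfloor\Delta/\sigma\rfloor$. Then $\sigma\le(2C+2)\bar d$ and $T'\le T$. For all $C\ge1$,
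$$\big(\sqrt2\,(2C+2)\big)^{1/(2^{C+1}-1)}\le2.\tag{5}$$

If $T'<\sigma$, then $\Delta<\sigma^2$, so $m<2C+2$. By (5), $\Gamma_2\le2\sqrt\Delta$, and Fact A.2 suffices.

Otherwise apply (c) to the first $T'$ rounds, and use zero losses and delays afterwards. The total delay is at most $\sigma T'\le\Delta$. We have $\sigma T'\ge\Delta/2$ and $\sqrt{T'/\sigma}\ge m/(\sqrt2(2C+2))$. By (5), the regret is $\Omega(GD\,\Gamma_2)$.

All these lower bounds use sign losses, so they hold in Theorem 5.3 as well. For the upper bound there, use only $C'=\min\{C,\lceil\log_2(2T)\rceil\}$ slots. This increases $\Gamma_1$ and $\Gamma_2$ by a factor of at most two. Each of the three schedulers determines $p_t$ before the prediction, so Theorems 3.2 and 4.3 apply. ∎

### D.2 Proof of Theorem 5.2

Let $\lambda=(T/\sigma)^{2^{-C}}$.

**Upper bound.** Use the squaring scheduler. Set $I_t=\mathbb I\{|\mathcal S_t|<C\}$, and let $w_t=A_t/p_t$ when $I_t=1$ and $w_t=0$ otherwise. Predict as in Lemma A.1 with $\eta_t=2/(\mu t)$, so that $\alpha_t=\mu/2$. Theorem 3.2(c) and Lemma 3.1 give
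$$\mathbb E\sum_t(1-I_t)\le\sigma\lambda,\qquad\mathbb Ew_t^2\le4\sigma\lambda,\qquad\mathbb E\Big[w_t\sum_{s\in\mathcal B_t}w_s\Big]\le\sigma.$$

Strong convexity implies $D\le2G/\mu$ and
$$f_t(x_t)-f_t(u)\le(1-I_t)GD+\Big[w_t\langle g_t,x_t-u\rangle-\frac\mu4\|x_t-u\|^2\Big]-\phi_t(u),$$
where
$$\phi_t(u)=(I_t-w_t)\langle g_t,u-x_t\rangle+\frac\mu4\|u-x_t\|^2.$$
The first terms sum in expectation to at most $2G^2\sigma\lambda/\mu$. By Lemma A.1, the bracketed terms contribute $O(G^2\mu^{-1}\sigma\lambda\log(2T))$, even after maximizing over $u$.

For the last terms we use an auxiliary sequence, as in Nemirovski et al. (2009). Each $\phi_t$ is $(\mu/2)$-strongly convex, with gradient norm at most $(w_t+2)G$. Let $z_t$ be projected online gradient descent on $\phi_1,\phi_2,\dots$ with steps $2/(\mu t)$. Its standard pathwise guarantee (Hazan et al., 2007) is
$$\max_u\sum_t\big(\phi_t(z_t)-\phi_t(u)\big)\le\sum_t\frac{(w_t+2)^2G^2}{\mu t}.$$
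Since $z_t$ is $\mathcal F_t$-measurable, $\mathbb E\phi_t(z_t)\ge0$. Therefore $\mathbb E\max_u\big(-\sum_t\phi_t(u)\big)=O(G^2\mu^{-1}\sigma\lambda\log(2T))$.

**Lower bound.** Let $f_t(x)=x^2/2-\zeta_tx$, where $\zeta_t$ is a fair sign that is redrawn after each admitted round. Let $\tau_i$ be the number of rounds that use the $i$-th draw. The delays below are determined by the player's view and the earlier delays.

The player never knows the current sign, so $\mathbb Ef_t(x_t)\ge0$. The best point has total loss $-(\sum_t\zeta_t)^2/(2T)$. The $i$-th draw is independent of $\tau_1,\dots,\tau_i$ and of the earlier draws. Hence
$$\mathbb ER_T\ge\frac1{2T}\,\mathbb E\sum_i\tau_i^2.\tag{6}$$

If $\lambda<48$, use constant delays $\sigma$ and instead redraw the sign every $\sigma$ rounds. The same computation gives $\mathbb ER_T\ge\sigma/4$, which suffices.

Now let $\lambda\ge48$. Let $\nu$ be the largest multiple of $24$ not exceeding $\lambda/2$, so that $\nu\ge\lambda/4$. For $0\le j\le C$, take $\ell_j$ from (4) and put
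$$h_j=\nu^{2^j}/24,\qquad L_j=T2^{-j-1},\qquad W_j=L_j\ell_jh_j/4.$$
Then $h_{j+1}=24h_j^2$, so $W_{j+1}\ge6h_jW_j$. Also
$$\ell_jh_j\le\sigma(2\nu)^{2^j}2^{-j-1}\le L_j.$$

Play stages $0,\dots,C$ once, with decoys and traps as in Section B.3 and the following changes.

- Stage $j$ has up to $n_j=\lfloor L_j/(\ell_jh_j)\rfloor$ *stretches*. Each stretch consists of $h_j$ groups of $\ell_j$ rounds.
- A trap is played when $q\ge1/(2h_j)$, and its rounds expire at time $T$.
- Stage $C$ follows the same rule. The buffer is then full, so $q=0$ and all its groups are decoys.

Once the construction ends, all delays are zero. The stages occupy fewer than $T$ rounds, and the backlog never exceeds $\sum_j\ell_j\le\sigma$.

Give credit $(\ell_jh_j)^2$ to each complete stretch of decoys that contains no admission. These stretches are disjoint, and each uses a single draw of the sign. So $\sum_i\tau_i^2$ is at least the total credit. We show by backward induction that the expected credit from the start of stage $j$ is at least $W_j$.

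Let $\pi$ be the probability of a trap in stage $j$, so $\pi=0$ if $j=C$. Let $N$ count the complete stretches of decoys in the stage, and let $J$ count its decoys that contain an admission. The expected number of decoys is at most $h_j(\mathbb EN+\pi)$. Each contains an admission with conditional probability less than $1/(2h_j)$. Hence $\mathbb EJ\le(\mathbb EN+\pi)/2$.

At least $N-J$ stretches receive credit, and $\mathbb EN\ge(1-\pi)n_j$. By induction, a trap is followed by expected credit at least $W_{j+1}/(2h_j)\ge3W_j$. The expected credit is therefore at least
$$\frac{(\ell_jh_j)^2}2\big((1-\pi)n_j-\pi\big)+3\pi W_j\ge(1-\pi)W_j-2\pi W_j+3\pi W_j=W_j.$$
Here we used $n_j\ge L_j/(2\ell_jh_j)$ and $\ell_jh_j\le L_j$.

Finally $W_0\ge T\sigma\nu/768$, and (6) gives $\mathbb ER_T=\Omega(\sigma\lambda)$. ∎

### D.3 Proof of Theorem 5.4

Let $\varepsilon=\sqrt{2\log(16T)/k}$. If $\varepsilon>1/2$, Fact A.2 suffices. Otherwise put $L=\min\{T,\lfloor\sqrt{\Delta/\varepsilon}\rfloor\}$.

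Draw $\theta$ uniformly from $\{\pm k^{-1/2}\}^k$, and draw independent $\xi_t$ uniformly from $[-2,2]$. For $t\le L$ set
$$f_t(x)=\langle\theta,x\rangle+\xi_t,\qquad d_t=\begin{cases}0&\text{if }|f_t(x_t)|\le2-\varepsilon,\\L-t&\text{otherwise.}\end{cases}$$
Once this rule would push the total delay above $\Delta$, use delay zero from then on. After round $L$, use zero losses and delays.

Compare with a reference game that has losses $f_t\equiv\xi_t$ and the same delay rule, without the cutoff at $\Delta$. For $|a|\le\varepsilon$, the variable $a+\xi_t$ has density $1/4$ on $[-2+\varepsilon,2-\varepsilon]$. It lies outside this interval with probability $\varepsilon/2$. Neither fact depends on $a$.

We can therefore couple the two games so that their first $L$ predictions agree, unless one of the following happens in the reference game.

- Some $t\le L$ has $|\langle\theta,x_t\rangle|>\varepsilon$. The reference predictions are independent of $\theta$, so by Hoeffding's inequality this has probability at most $2Le^{-k\varepsilon^2/2}\le1/8$.
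- The total delay exceeds $\Delta$. Its mean is at most $\varepsilon L^2/4\le\Delta/4$, so this has probability at most $1/4$.

The regret against $-\theta$ is $\sum_{t\le L}(1+\langle\theta,x_t\rangle)$. It is always nonnegative, and it is at least $L/2$ when neither event occurs. Thus $\mathbb ER_T\ge5L/16$. ∎

### D.4 Proof of Theorem 5.5

**(a)** The lower bound is Fact A.2. For the upper bound, use one slot and play in epochs. In the $i$-th round of an epoch, replace the content of the slot by the current round with probability $1/i$. The epoch ends when feedback is received, which happens by round $T$ at the latest. The prediction is constant within an epoch. After an epoch of length $\ell$ with observed gradient $g$, update $x\leftarrow\Pi_{\mathcal K}(x-\eta\ell g)$.

Let $i_t$ be the position of $t$ in its epoch. Given $\mathcal F_t$, round $t$ is observed with probability
$$\frac1{i_t}\prod_{i=i_t+1}^{i_t+d_t}\Big(1-\frac1i\Big)=\frac1{i_t+d_t}.$$
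If it is observed, its epoch has length $i_t+d_t$. Let $w_t$ be this length when $t$ is observed, and zero otherwise. Then $\mathbb E[w_t\mid\mathcal F_t]=1$.

Let $Q=\sum_tw_t^2$, which is the sum of the squared epoch lengths. Since $\sum_ti_t=(Q+T)/2$,
$$\mathbb EQ=\mathbb E\sum_t(i_t+d_t)\le\tfrac12(\mathbb EQ+T)+\Delta.$$
Hence $\mathbb EQ\le3\Delta$.

The sums of $(1-w_t)g_t$ over successive epochs are martingale differences. The sum for an epoch of length $\ell$ has norm at most $2\ell G$. Use the decomposition of Section C.1 with $I_t=1$, together with the usual gradient descent bound $D^2/(2\eta)+\eta G^2Q/2$ on the weighted sum. This gives
$$\mathbb ER_T\le\frac{D^2}{2\eta}+\frac{3\eta G^2\Delta}2+2GD\sqrt{3\Delta}.$$
Take $\eta=D/(G\sqrt{3\Delta})$.

**(b)** Admit every round that finds a free slot. A round with a full buffer has $\sigma_t\ge C$, so there are at most $d_{\rm tot}/C$ such rounds. Lemma A.1 with $w_t=A_t$ and $\eta_t=D/(G\sqrt\Delta)$ gives expected regret $O(GD(\sqrt\Delta+\Delta/C))$. The regret is also at most $GDT$.

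For the lower bound, let $L=\min\{T,\lfloor\Delta/C\rfloor\}$. Use one fair sign loss throughout the first $L$ rounds, and zero losses and delays afterwards. At the end of each round $t<L$, let exactly the untracked pending rounds expire. Let all remaining rounds expire at time $L$.

The backlog never exceeds $C$, so $d_{\rm tot}\le\Delta$. The player does not observe the sign before its first $L$ predictions, so its expected regret is $GDL/2$. Combining this with Fact A.2 completes the proof. ∎
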